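# A Short Proof of the Asymptotic Expansion of Cox's Partial Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Ren, Yang, and Yu (2018) showed that the negative log-partial likelihood of the Cox model, divided by the sample size $n$, grows like $\log n$ times the probability of an observed failure, and they identified the constant term. We give a short proof of their theorem, using only a counting argument, Markov's inequality, the law of large numbers, and dominated convergence. The proof applies to independent and identically distributed observations at a fixed coefficient vector, provided that the covariates and the relative risk have finite means. It covers both parts of the theorem at once and permits ties. It also shows that the constant term is automatically finite and that the remainder tends to zero in mean.

*Key words and phrases:* Cox model, exchangeability, generalized cross-validation, law of large numbers, partial likelihood, risk set.

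## 1. Introduction

Regression analysis of censored survival times is usually based on the proportional hazards model (Cox (1972)) and its partial likelihood (Cox (1975)). The large-sample theory of the maximizer was developed by Tsiatis (1981) and Andersen and Gill (1982), and simplified through convexity by Hjort and Pollard (1993). That theory needs only derivatives and differences of the log-partial likelihood. Some variable selection criteria also depend on its absolute size. One example is the generalized cross-validation (GCV) statistic used by Fan and Li (2002).

Li, Ren, Yang, and Yu (2018, Theorem 1), referred to below as LRYY, determined this size. They showed that the average negative log-partial likelihood is $\rho_1\log n+O_p(1)$ for bounded covariates, where $\rho_1$ is the probability of an observed failure. Under moment conditions they also found the limit of the $O_p(1)$ term. Their first assertion is proved by ordering the observations and applying Stirling's formula. Their second uses the Dvoretzky–Kiefer–Wolfowitz inequality, integration by parts, an estimate at the largest observation, and a passage to the limit in a random integral. We know of no other proof under their moment conditions. Miller (2021, Theorem 24) treats the almost sure limit of the centered log-partial likelihood on the way to a Bernstein–von Mises theorem, assuming bounded covariates and continuously distributed times.

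In this paper, we prove the theorem of LRYY by following a single subject. The law of large numbers gives the limit of the risk-set average at that subject's observation time. A count shows that this average is rarely very small, so its logarithm converges in mean. Symmetry then takes care of the sum over all subjects. No empirical process bound, integration by parts, or estimate of an extreme observation is needed, and bounded covariates require no separate argument.

The count is a variant of the familiar argument for the validity of permutation $p$-values. It is closest to the weighted form of that result in Harrison (2012, Theorem 1), which concerns importance sampling. Our contribution is its use here, and we prove the version we need in full.

Section 2 states the expansion and explains where the difficulty lies. Section 3 records a consequence for the GCV statistic. The proofs are in the Appendices.

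## 2. Asymptotic Expansion of Cox's Partial Likelihood

Write $T$ for a survival time, $C$ for a censoring time, and $\mathbf X=(X_1,\ldots,X_d)^T$ for the covariates, with $d$ fixed. In the Cox model, $T$ and $C$ are independent given $\mathbf X$, and $T$ has conditional hazard

$$h(t\mid\mathbf x)=h_0(t)\exp(\mathbf x^T\boldsymbol\beta).\tag{2.1}$$

The data $(V_i,\delta_i,\mathbf x_i)$, $i=1,\ldots,n$, are independent copies of $(V,\delta,\mathbf X)$, where $V=\min\{T,C\}$ and $\delta=I\{T\le C\}$. Their log-partial likelihood is

$$\ell_c(\boldsymbol\beta)=\sum_{i=1}^n\delta_i\big[\mathbf x_i^T\boldsymbol\beta-\log\{nW_n(V_i)\}\big],\qquad W_n(t)=\frac1n\sum_{j=1}^nI\{V_j\ge t\}\exp(\mathbf x_j^T\boldsymbol\beta).\tag{2.2}$$

We keep this definition when there are ties.

The $\log n$ term is visible in (2.2). The real task is to replace $W_n$ inside the logarithm by its mean,

$$W(t)=E\big[I\{V\ge t\}\exp(\mathbf X^T\boldsymbol\beta)\big].$$

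This is delicate because both functions can be close to zero at late times, as the following example illustrates.

**Example 1.** In (2.1), take $d=1$, $\beta=1$, $h_0\equiv1$, and no censoring. Let $X=-Y$, where $P(Y>y)=y^{-3/2}$ for $y\ge1$, so that $E|X|$ and $Ee^X$ are finite. Then $V_i=\xi_ie^{Y_i}$, where the $\xi_i$ are independent standard exponential variables. If subject $k$ is the last to fail, then

$$\max_iY_i-2\max_i|\log\xi_i|\le Y_k\le\max_iY_i.$$

Here $\max_iY_i$ has exact order $n^{2/3}$ in probability, while $\max_i|\log\xi_i|=O_p(\log n)$. Hence $-\log W_n(V_k)=Y_k+\log n$ has exact order $n^{2/3}$.

A single term of (2.2) can thus be very large, which is our reason for studying a typical subject. Define

$$\rho_1=E\delta,\qquad\boldsymbol\mu_0=E(\delta\mathbf X),\qquad H(t)=P(V\le t,\ \delta=1),$$

and

$$\mu_1=\int_0^\infty\log W(t)\,dH(t)=E\{\delta\log W(V)\}.$$

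The following result is proved in Appendix A.

**Theorem 1.** *Let $(V_i,\delta_i,\mathbf x_i)$, $i\ge1$, be independent copies of $(V,\delta,\mathbf X)$, and fix $\boldsymbol\beta\in\mathbb R^d$.*

*(a) If $\mathbf X$ has bounded support, then, as $n\to\infty$,*

$$-n^{-1}\ell_c(\boldsymbol\beta)=\rho_1\log n-\boldsymbol\mu_0^T\boldsymbol\beta+O_p(1).\tag{2.3}$$

*(b) If $E|X_j|<\infty$ for $j=1,\ldots,d$ and $E\exp(\mathbf X^T\boldsymbol\beta)<\infty$, then the integral defining $\mu_1$ converges absolutely, and*

$$-n^{-1}\ell_c(\boldsymbol\beta)=\rho_1\log n-\boldsymbol\mu_0^T\boldsymbol\beta+\mu_1+o_p(1).\tag{2.4}$$

*The remainder in (2.4) also tends to zero in $L^1$.*

This contains Theorem 1 of LRYY, in which the existence of $\mu_1$ is an assumption. The proof uses neither (2.1) nor the conditional independence of $T$ and $C$. In particular, $\boldsymbol\beta$ need not be the true coefficient.

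**Remark.** Avoiding the largest observation also removes a difficulty in the original argument. In deriving (A.9) and (A.10) of their preprint, LRYY treat the linear predictor of the last subject as $O_p(1)$. Example 1 shows that their moment conditions do not imply this. In that example, their error bound is the product of an empirical process norm of order $n^{-1/2}$ and a logarithm of order $n^{2/3}$, so it does not tend to zero. Theorem 1 confirms that their conclusion is nevertheless correct as stated.

## 3. Application to the GCV Statistic

For an estimator $\widehat{\boldsymbol\beta}$ with $\mathrm{df}\le d$ nonzero components, let

$$\mathrm{GCV}=\frac{-\ell_c(\widehat{\boldsymbol\beta})}{n(1-\mathrm{df}/n)^2}.$$

LRYY observed that, when $\rho_1>0$, the expansion makes this criterion charge a multiple of $\log n$ for each parameter, as BIC does. That observation uses the expansion at an estimated coefficient, which Appendix B derives from Theorem 1. Write $c(\boldsymbol\beta)=\mu_1-\boldsymbol\mu_0^T\boldsymbol\beta$, where $\mu_1$ is computed at $\boldsymbol\beta$.

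**Corollary 1.** *Suppose that the conditions of Theorem 1(b) hold at every point of a neighborhood of $\boldsymbol\beta$, and that $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$ in probability. Then*

$$-n^{-1}\ell_c(\widehat{\boldsymbol\beta})=\rho_1\log n+c(\boldsymbol\beta)+o_p(1),\tag{3.1}$$

$$2n\,\mathrm{GCV}=-2\ell_c(\widehat{\boldsymbol\beta})+\{4\rho_1\log n+4c(\boldsymbol\beta)+o_p(1)\}\,\mathrm{df}.\tag{3.2}$$

Under further conditions on the model and the penalty, LRYY go on to study the consistency of tuning parameter selectors in their Theorem 2. We do not reprove that application.

## Appendices

### Appendix A: Proof of Theorem 1

Bounded covariates satisfy the conditions of (b), and (2.4) with $\mu_1$ finite implies (2.3). It is therefore enough to prove (b). Put

$$\eta_i=\mathbf x_i^T\boldsymbol\beta,\qquad L_n=\log W_n(V_1),\qquad L=\log W(V_1),$$

with $\log0=-\infty$. By assumption, $E|\eta_1|$ and $m=Ee^{\eta_1}$ are finite. Each $L_n$ is finite, since $W_n(V_1)\ge e^{\eta_1}/n$.

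*Step 1: a tail bound.* Fix $s>0$ and let

$$J=\{i\le n:\ \eta_i\ge-s,\ \ W_n(V_i)\le e^{-2s}\}.$$

If $J$ is nonempty, choose $k\in J$ with $V_k$ smallest. Every member of $J$ is at risk at time $V_k$, so

$$|J|\,e^{-s}\le nW_n(V_k)\le ne^{-2s}.$$

Thus $|J|\le ne^{-s}$ in all cases, and by symmetry $P(1\in J)=E|J|/n\le e^{-s}$.

If $L_n<-2s$, then either $1\in J$ or $\eta_1<-s$. If $L_n>2s$, then $n^{-1}\sum_{j}e^{\eta_j}>e^{2s}$, which has probability at most $me^{-2s}$ by Markov's inequality. Hence, for every $n$,

$$P(|L_n|>2s)\le g(s):=e^{-s}+P(\eta_1<-s)+me^{-2s},\tag{A.1}$$

and $\int_0^\infty g(s)\,ds\le1+E|\eta_1|+m/2<\infty$.

*Step 2: one subject.* Given $V_1$, the terms $I\{V_j\ge V_1\}e^{\eta_j}$, $j\ge2$, are independent and identically distributed with mean $W(V_1)\le m$. The term $j=1$ contributes $e^{\eta_1}/n\to0$ to $W_n(V_1)$. The strong law of large numbers therefore gives $W_n(V_1)\to W(V_1)$, and so $L_n\to L$, almost surely.

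By Fatou's lemma, (A.1) also holds with $L$ in place of $L_n$. Consequently $E|L|<\infty$, so $L$ is finite almost surely and the integral defining $\mu_1$ converges absolutely. Moreover,

$$E|L_n-L|=4\int_0^\infty P(|L_n-L|>4s)\,ds\to0\tag{A.2}$$

by dominated convergence, since the integrand tends to zero for each $s>0$ and is at most $2g(s)$.

*Step 3: all subjects.* With $\bar\delta=n^{-1}\sum_i\delta_i$, (2.2) can be written as

$$-n^{-1}\ell_c(\boldsymbol\beta)=\bar\delta\log n+\frac1n\sum_{i=1}^n\delta_i\{\log W(V_i)-\eta_i\}+\frac1n\sum_{i=1}^n\delta_i\log\frac{W_n(V_i)}{W(V_i)}.$$

Since $\operatorname{Var}(\bar\delta)\le1/n$, the first term differs from $\rho_1\log n$ by at most $n^{-1/2}\log n$ in $L^1$. The second is an average of independent, identically distributed, integrable variables, so it tends to $\mu_1-\boldsymbol\mu_0^T\boldsymbol\beta$ in $L^1$. By symmetry, the third has $L^1$ norm at most $E|L_n-L|$, which tends to zero by (A.2). This proves (2.4) in $L^1$, and hence in probability. $\square$

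### Appendix B: Proof of Corollary 1

We use the convexity lemma of Andersen and Gill (1982, Theorem II.1). It states that if random convex functions on an open convex subset of $\mathbb R^d$ converge in probability at each point to a finite nonrandom function, then the limit is convex and the convergence is uniform in probability on compact subsets.

The function $c_n(\mathbf b)=-n^{-1}\ell_c(\mathbf b)-\rho_1\log n$ is convex, because the logarithm of a sum of exponentials of linear functions is convex. By Theorem 1, it converges in probability to $c(\mathbf b)$ at each point of an open ball about $\boldsymbol\beta$. The convergence is therefore uniform on a smaller closed ball, and $c$ is continuous there. It follows that $c_n(\widehat{\boldsymbol\beta})\to c(\boldsymbol\beta)$ in probability, which is (3.1).

Since $\mathrm{df}\le d$, we have $(1-\mathrm{df}/n)^{-2}=1+(2\,\mathrm{df}/n)\{1+O(n^{-1})\}$. Thus

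$$2n\,\mathrm{GCV}=-2\ell_c(\widehat{\boldsymbol\beta})+4\{-n^{-1}\ell_c(\widehat{\boldsymbol\beta})\}\{1+O(n^{-1})\}\,\mathrm{df},$$

and substituting (3.1) gives (3.2). $\square$

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *The Annals of Statistics*, **10**, 1100–1120.

Cox, D. R. (1972). Regression models and life-tables (with discussion). *Journal of the Royal Statistical Society, Series B*, **34**, 187–220.

Cox, D. R. (1975). Partial likelihood. *Biometrika*, **62**, 269–276.

Fan, J. and Li, R. (2002). Variable selection for Cox's proportional hazards model and frailty model. *The Annals of Statistics*, **30**, 74–99.

Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, **99**, 57–69. arXiv:1004.2910.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report. arXiv:1107.3806.

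Li, R., Ren, J.-J., Yang, G. and Yu, Y. (2018). Asymptotic behavior of Cox's partial likelihood and its application to variable selection. *Statistica Sinica*, **28**, 2713–2731. Preprint SS-2016-0401R1.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, **22**(168), 1–53. arXiv:1907.09611.

Tsiatis, A. A. (1981). A large sample study of Cox's regression model. *The Annals of Statistics*, **9**, 93–108.
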